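\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mbA}{\mathbb{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\ntwo}[1]{\lVert #1\rVert_2}
\newcommand{\nH}[1]{\lVert #1\rVert_{\mcH}}
\newcommand{\nD}[1]{\lVert #1\rVert_{D}}

\title{Fictitious Play for a Linear-Quadratic Stochastic Differential Game:\\ A Short Proof by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

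\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Hu's theorem that fictitious play converges to an open-loop Nash equilibrium in the $N$-player linear-quadratic game of Carmona, Fouque and Sun. Each player's problem is one of least squares, so her best response is given by an orthogonal projection. One integration by parts then shows that the best-response map is a contraction in the norm defined by the cost. The proof uses no maximum principle, backward stochastic differential equation or Riccati equation. It also removes the smallness condition from the theorem: convergence holds for every horizon and all admissible parameters, at a geometric rate that is uniform in $N$. Averaged beliefs, alternating updates and inexact best responses are treated at the end.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Nash equilibrium of an $N$-player stochastic differential game solves $N$ coupled control problems at once, and the coupling makes it hard to compute. Fictitious play, which goes back to Brown \cite{Br:51}, replaces the game by a sequence of uncoupled problems: at every stage, each player optimizes against a belief formed from her opponents' earlier play. Hu \cite{Hu:21} combined this idea with neural networks, under the name \emph{deep fictitious play}, to compute open-loop equilibria.

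Fictitious play can fail to converge even in finite games \cite{Sh:64}. The main theorem of \cite{Hu:21} gives a positive answer for the linear-quadratic model of inter-bank lending introduced in \cite{CaFoSu:15}. It states that, under a smallness condition on the parameters, the strategies converge, the limit is an open-loop Nash equilibrium, and the limit does not depend on the initial belief. The proof there describes each best response by the stochastic maximum principle, solves the resulting forward-backward stochastic differential equation (FBSDE), and decouples it with a Riccati equation. The increments of the backward and forward components are then estimated separately, and stability theorems are used to pass to the limit. The experiments in \cite{Hu:21} show convergence beyond the smallness condition, and Hu points out that the analysis may be improvable.

\medskip
\noindent{\bf Main contribution.} We prove the same three conclusions from the projection theorem in Hilbert space and Banach's fixed point theorem. The cost of player $i$ is written as
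\[
\tfrac12\nH{D\alpha^i-Bm^i-\text{(a fixed vector)}}^2,
\]
where $\alpha^i$ is her control, $m^i$ is the average control of her opponents, and $B,D$ are bounded linear operators into a Hilbert space $\mcH$. The proof rests on the inequality
\[
\nH{Du}^2\ge\ntwo{u}^2+\nH{Bu}^2 .
\]
In words, a player moves her own residual more than her opponents do when they all make the same change of control. Since projections do not increase distances, the best-response map is a contraction. No smallness is needed, so the result (Theorem~\ref{thm:cvg}) is also stronger than the original one.

\medskip
\noindent{\bf Related literature.} The closest work is \cite{Hu:21}, which contains the only earlier proof of this convergence theorem that we know. From it we take the learning scheme, the reduction to a player's deviation from the empirical mean, and the plan of proving a contraction for a maximum over the players. The completed square in the running cost appears in a footnote there. None of its results is used. Later convergence theorems, by Han, Hu and Long \cite{HaHuLo:20}, Hu, Long and Zhou \cite{HuLoZh:24}, and Andersson, Andersson and Ljung \cite{AnAnLj:26}, concern Markovian feedback strategies, for which the iteration is a different one. They proceed through backward stochastic equations or Riccati systems.

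Our tools are classical. Treating a linear-quadratic cost as a quadratic functional on a Hilbert space is standard \cite[Chapter~6]{YoZh:99}. Abi Jaber, Neuman and Vo{\ss} \cite{AbNeVo:23} and Neuman and Tuschmann \cite{NeTu:24} use Volterra operators to solve large classes of games, including inter-bank models; we claim no novelty for the existence or uniqueness of the equilibrium. Contraction of best responses as a criterion for the stability of equilibria is developed by Li and Ba\c{s}ar \cite{LiBa:87}. Grammatico, Parise, Colombino and Lygeros \cite{GrPaCoLy:14} study iterated optimal responses in deterministic mean field control by writing them as projections in a weighted norm. The integration by parts in \eqref{eq:passive} is the usual energy identity of a passive system \cite{Wi:72}. What we add is the observation that, in the present game and in the right norm, this identity makes the contraction automatic.

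\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:FP} fixes the notation and recalls the learning scheme. Section~\ref{sec:LQ} introduces the game, states the theorem and contains the whole proof. Section~\ref{sec:rmk} applies the contraction to variants of the scheme.

\section{Fictitious play}\label{sec:FP}

Fix a horizon $T>0$ and a set of players $\mcI=\{1,\dots,N\}$ with $N\ge2$.\footnote{For $N=1$ the cost \eqref{def:J} below is $\frac12\ntwo{\alpha^1}^2$, so every best response is zero and there is nothing to prove.} On a complete probability space $(\Omega,\mathcal F,\mathbb P)$ we use the following notation, which mostly follows \cite{Hu:21}:
\begin{itemize}
\item $W^0,W^1,\dots,W^N$ are independent standard Brownian motions, and $\mathbb F$ is their augmented filtration;
\item $\mbA$ is the Hilbert space of real, $\mathbb F$-progressively measurable, square-integrable processes, identified when equal $\mathrm{d}t\otimes\mathrm{d}\mathbb P$-a.e., with inner product $\langle u,v\rangle=\EE\int_0^Tu_tv_t\ud t$ and norm $\ntwo{\cdot}$;
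\item $\ba=[\alpha^1,\dots,\alpha^N]\in\mbA^N$ is a strategy profile, $\ba^{-i}$ is the profile with its $i$-th entry removed, and $\ba^n=[\alpha^{1,n},\dots,\alpha^{N,n}]$ is the profile at stage $n$;
\item $J^i(u;\ba^{-i})$ is the cost of player $i$ when she uses $u\in\mbA$ and the others use $\ba^{-i}$.
\end{itemize}
A profile $\ba$ is an \emph{open-loop Nash equilibrium} if $\alpha^i$ minimizes $J^i(\,\cdot\,;\ba^{-i})$ over $\mbA$ for each $i\in\mcI$. Provided that the minimizers exist and are unique, define the best-response map $\Phi=[\Phi^1,\dots,\Phi^N]$ by
\begin{equation}\label{def:Phi}
\Phi^i(\ba):=\argmin_{u\in\mbA}J^i(u;\ba^{-i}).
\end{equation}
The equilibria are then exactly the fixed points of $\Phi$. Fictitious play, in the sense of \cite{Hu:21}, starts from an initial belief $\ba^0\in\mbA^N$ and sets
\begin{equation}\label{def:FP}
\ba^{n+1}:=\Phi(\ba^n),\qquad n\ge0.
\end{equation}

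\section{Linear-Quadratic games}\label{sec:LQ}

In the game of \cite{CaFoSu:15}, the state of player $i$ starts from $X^i_0=x^i\in\mathbb R$ and follows
\begin{equation}\label{def:X}
\ud X^i_t=\big[a(\overline X_t-X^i_t)+\alpha^i_t\big]\ud t+\sigma\big(\rho\ud W^0_t+\sqrt{1-\rho^2}\ud W^i_t\big),\qquad \overline X_t=\frac1N\sum_{j=1}^NX^j_t .
\end{equation}
With $\widetilde X^i:=\overline X-X^i$, her cost is
\begin{equation}\label{def:J}
J^i(\alpha^i;\ba^{-i})=\EE\left[\int_0^T\Big(\frac12(\alpha^i_t)^2-q\alpha^i_t\widetilde X^i_t+\frac\eps2(\widetilde X^i_t)^2\Big)\ud t+\frac c2(\widetilde X^i_T)^2\right].
\end{equation}
We make only the standing assumptions of \cite{Hu:21}: $\sigma$ and $\rho\in[-1,1]$ are constants, and
\begin{equation}\label{eq:standing}
a,\ q,\ \eps,\ c\ge0,\qquad q^2\le\eps .
\end{equation}
There are three things to prove:
\begin{enumerate}[(a)]
\item best responses exist and are unique, so that \eqref{def:FP} is well defined;
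\item the sequence $\ba^n$ converges;
\item its limit is an equilibrium, and is the same for all initial beliefs.
\end{enumerate}
The constants that appear are
\begin{equation}\label{def:const}
\theta:=1-\frac1N,\qquad \tau:=\int_0^Te^{-2as}\ud s,\qquad M:=(\eps T+c)\tau,\qquad r:=\sqrt{\frac{M}{1+M}}<1 .
\end{equation}

\subsection{The least-squares approach}\label{sec:LS}

Let $m^i(\ba):=\frac1{N-1}\sum_{j\ne i}\alpha^j$. Subtracting \eqref{def:X} from its average over the players gives
\[
\ud\widetilde X^i_t=\big[-a\widetilde X^i_t+\theta\,(m^i(\ba)_t-\alpha^i_t)\big]\ud t+\sigma\sqrt{1-\rho^2}\,\Big(\frac1N\sum_{j=1}^N\ud W^j_t-\ud W^i_t\Big).
\]
Write $\xi^i$ for the process $\widetilde X^i$ obtained when all controls vanish. It is an Ornstein--Uhlenbeck process, and variation of constants yields
\begin{equation}\label{eq:state}
\widetilde X^i=\xi^i+L\big(m^i(\ba)-\alpha^i\big),\qquad (Lu)_t:=\theta\int_0^te^{-a(t-s)}u_s\ud s .
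\end{equation}
For $u\in\mbA$, the process $Lu$ is continuous and adapted, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\EE\big[(Lu)_t^2\big]\le\tau\ntwo{u}^2,\qquad 0\le t\le T.
\end{equation}

Consider the Hilbert space $\mcH:=\mbA\oplus\mbA\oplus L^2(\Omega)$. For a continuous adapted process $y$ with bounded second moments, and for $u\in\mbA$, define the following elements of $\mcH$:
\[
Gy:=\big(qy,\ \sqrt{\eps-q^2}\,y,\ \sqrt c\,y_T\big),\qquad Bu:=GLu,\qquad Du:=(u,0,0)+Bu .
\]
Since $\alpha^2-2q\alpha x+\eps x^2=(\alpha-qx)^2+(\eps-q^2)x^2$, equations \eqref{def:J} and \eqref{eq:state} give
\begin{equation}\label{eq:LS}
2J^i(\alpha^i;\ba^{-i})=\nH{(\alpha^i,0,0)-G\widetilde X^i}^2=\nH{D\alpha^i-Bm^i(\ba)-G\xi^i}^2 .
\end{equation}

\begin{lemma}\label{lem:key}
For every $u\in\mbA$,
\[
\nH{Bu}^2\le M\ntwo{u}^2\qquad\text{and}\qquad \nH{Du}^2\ge\ntwo{u}^2+\nH{Bu}^2 .
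\]
Consequently, $\nH{Bu}\le r\nH{Du}$.
\end{lemma}

\begin{proof}
Let $y=Lu$. Then $\nH{Bu}^2=\eps\ntwo{y}^2+c\,\EE[y_T^2]$, so the first inequality follows from \eqref{eq:CS}. Along almost every path we have $\theta u=\dot y+ay$ and $y_0=0$, and hence
\begin{equation}\label{eq:passive}
\theta\int_0^Tu_ty_t\ud t=\frac12y_T^2+a\int_0^Ty_t^2\ud t\ge0 .
\end{equation}
As $\nH{Du}^2=\ntwo{u}^2+2q\langle u,y\rangle+\nH{Bu}^2$ and $q\ge0$, the second inequality follows. Together they give $(1+M)\nH{Bu}^2\le M\ntwo{u}^2+M\nH{Bu}^2\le M\nH{Du}^2$.
\end{proof}

By the lemma, the linear map $D:\mbA\to\mcH$ is bounded and satisfies $\nH{Du}\ge\ntwo{u}$. It is therefore injective with closed range. Let $P$ be the orthogonal projection of $\mcH$ onto this range. According to \eqref{eq:LS}, player $i$ looks for the point of the range nearest to $Bm^i(\ba)+G\xi^i$, a vector that does not involve her own control. Thus she has exactly one best response, determined by
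\begin{equation}\label{eq:BR}
D\Phi^i(\ba)=P\big(Bm^i(\ba)+G\xi^i\big).
\end{equation}
This proves (a). Statements (b) and (c) are contained in the main theorem.

\begin{theorem}\label{thm:cvg}
Assume \eqref{eq:standing}, and let $T>0$ and $N\ge2$ be arbitrary. The game \eqref{def:X}--\eqref{def:J} has a unique open-loop Nash equilibrium $\ba^\infty$. For every initial belief $\ba^0\in\mbA^N$, the fictitious play \eqref{def:FP} converges to $\ba^\infty$ in $\mbA^N$. More precisely, for all $n\ge1$,
\begin{equation}\label{eq:rate}
\max_{i\in\mcI}\ntwo{\alpha^{i,n}-\alpha^{i,\infty}}\le\sqrt{1+M}\;r^n\max_{i\in\mcI}\ntwo{\alpha^{i,0}-\alpha^{i,\infty}},
\end{equation}
where $M$ and $r<1$ are given by \eqref{def:const} and do not depend on $N$.
\end{theorem}

\begin{remark}\label{rem:Hu}
The theorem of \cite[Section~3.1]{Hu:21} asserts (b) and (c), in the same topology, under the additional condition
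\begin{equation}\label{eq:Hu}
\lambda\theta^2\Big(\theta^2\overline K^2+(q+\theta\overline K)^2\big(\lambda\theta^4\overline K^2+2\big)\Big)<1,\qquad \lambda:=\frac{1-e^{-2T\underline\gamma}}{\underline\gamma}.
\end{equation}
Here $\underline\gamma=a+\theta q+\theta^2\underline K$, and $\underline K,\overline K$ are the minimum and maximum on $[0,T]$ of the solution to $\dot K=2(a+\theta q)K+\theta^2K^2-(\eps-q^2)$, $K_T=c$. That theorem is therefore a special case of Theorem~\ref{thm:cvg}.

The experiments in \cite{Hu:21} use $T=a=\eps=c=1$ and $q=0$. The left side of \eqref{eq:Hu} is reported there as $0.9568$, $1.5420$ and $1.9995$ for $N=5$, $10$ and $24$, so the condition fails in the last two cases. For these parameters $M=1-e^{-2}$, and \eqref{eq:rate} holds with $r<1/\sqrt2$ for every $N$. We do not claim that $r$ is optimal.
\end{remark}

\subsection{Proof of convergence}\label{sec:proof}

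\begin{proof}[Proof of Theorem~\ref{thm:cvg}]
Equip $\mbA^N$ with the norm $\nD{\ba}:=\max_{i\in\mcI}\nH{D\alpha^i}$. By Lemma~\ref{lem:key}, it dominates $\max_i\ntwo{\alpha^i}$ and is equivalent to it, so it is complete. For $\ba,\bb\in\mbA^N$, formula \eqref{eq:BR} gives
\[
D\big(\Phi^i(\ba)-\Phi^i(\bb)\big)=\frac1{N-1}\sum_{j\ne i}PB(\alpha^j-\beta^j).
\]
Since $P$ does not increase norms, the last assertion of Lemma~\ref{lem:key} implies
\begin{equation}\label{eq:contraction}
\nD{\Phi(\ba)-\Phi(\bb)}\le\max_{j\in\mcI}\nH{B(\alpha^j-\beta^j)}\le r\nD{\ba-\bb}.
\end{equation}
By Banach's fixed point theorem, $\Phi$ has a unique fixed point $\ba^\infty$, and its iterates converge to $\ba^\infty$ from every starting point. The fixed points of $\Phi$ are the open-loop Nash equilibria, so only \eqref{eq:rate} remains. Using \eqref{eq:contraction} for the last $n-1$ stages, and its first inequality together with $\nH{Bu}\le\sqrt M\ntwo{u}$ for the first stage, we get
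\[
\nD{\ba^n-\ba^\infty}\le r^{n-1}\sqrt M\,\max_{j\in\mcI}\ntwo{\alpha^{j,0}-\alpha^{j,\infty}} .
\]
This implies \eqref{eq:rate}, because $\sqrt M=r\sqrt{1+M}$.
\end{proof}

\subsection{Identifying the limit}

The proof did not require a formula for the equilibrium, but one is known. Carmona, Fouque and Sun \cite{CaFoSu:15} show that the game has the open-loop Nash equilibrium
\[
\alpha^{i,*}_t=(q+\theta\eta_t)\big(\overline X^*_t-X^{i,*}_t\big),\qquad i\in\mcI,
\]
where the $X^{i,*}$ solve \eqref{def:X} under these controls, and
\[
\dot\eta_t=\big(2a+(1+\theta)q\big)\eta_t+\theta\eta_t^2-(\eps-q^2),\qquad \eta_T=c .
\]
The uniqueness in Theorem~\ref{thm:cvg} gives $\ba^\infty=\ba^*$, with no further computation.

\section{Conclusion, discussion and extension}\label{sec:rmk}

We have shown that fictitious play converges in the game \eqref{def:X}--\eqref{def:J} for all admissible parameters. The condition \eqref{eq:Hu} comes from estimating the forward and backward parts of a best response separately in $\ntwo{\cdot}$. In the norm given by the cost, the best response can be estimated in one piece, as a projection. The argument does rely on the open-loop setting, where the opponents' controls do not react to a deviation, and it makes no claim about closed-loop equilibria.

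The contraction \eqref{eq:contraction} also settles, for this game, two variants of the scheme discussed in \cite[Section~5]{Hu:21}, and it controls the effect of optimization errors.

\subsection{Averaged beliefs}

Suppose that the players respond to the average $\widetilde\ba^n:=\frac1n\sum_{k=1}^n\ba^k$ of past play, so that $\ba^{n+1}=\Phi(\widetilde\ba^n)$ for $n\ge1$, with $\ba^1\in\mbA^N$ arbitrary. Put $e_n:=\nD{\widetilde\ba^n-\ba^\infty}$. From $(n+1)\widetilde\ba^{n+1}=n\widetilde\ba^n+\Phi(\widetilde\ba^n)$ and \eqref{eq:contraction} we obtain $(n+1)e_{n+1}\le(n+r)e_n$. Therefore
\[
e_n\le e_1\prod_{k=2}^n\Big(1-\frac{1-r}k\Big)\le e_1\exp\Big(-(1-r)\sum_{k=2}^n\frac1k\Big)\le e_1\Big(\frac2{n+1}\Big)^{1-r}.
\]
Since $\nD{\ba^{n+1}-\ba^\infty}\le re_n$, both the beliefs and the strategies converge to the equilibrium.

\subsection{Alternating updates}

Suppose that within each stage the players move one after another, each responding to the latest strategies of the others. Let $e$ be the $\nD{\cdot}$-distance to $\ba^\infty$ at the start of a stage. If the current profile is within $e$ of $\ba^\infty$ when player $i$ moves, then by \eqref{eq:contraction} her new strategy $u$ satisfies $\nH{D(u-\alpha^{i,\infty})}\le re$. In particular, the profile stays within $e$ of $\ba^\infty$. After all players have moved, the distance is at most $re$, so this scheme also converges geometrically.

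\subsection{Inexact best responses}

A numerical solver, such as the neural networks of \cite{Hu:21}, finds best responses only approximately. Suppose that each $\alpha^{i,n+1}\in\mbA$ minimizes $J^i(\,\cdot\,;\ba^{-i,n})$ up to an error $\delta_n$. By \eqref{eq:LS}, \eqref{eq:BR} and Pythagoras' theorem,
\[
\nH{D\big(\alpha^{i,n+1}-\Phi^i(\ba^n)\big)}^2=2J^i(\alpha^{i,n+1};\ba^{-i,n})-2J^i(\Phi^i(\ba^n);\ba^{-i,n})\le2\delta_n .
\]
Hence $\nD{\ba^{n+1}-\ba^\infty}\le r\nD{\ba^n-\ba^\infty}+\sqrt{2\delta_n}$, and
\[
\limsup_{n\to\infty}\nD{\ba^n-\ba^\infty}\le\frac1{1-r}\limsup_{n\to\infty}\sqrt{2\delta_n}.
\]
The play thus converges to the equilibrium whenever $\delta_n\to0$. Whether a given training procedure achieves this accuracy is a separate question, which we do not address.

\end{document}
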